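# Rank collapse is not *always* predictable: pure attention is undecidable even with noisy weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention networks without skip connections drive nearby tokens together at a doubly exponential rate. In experiments, they do so well outside the region that the theory covers. This work shows that the true region cannot be computed, and that the depth at which collapse begins has no computable bound. We construct an open set of weights for a softmax attention layer on eleven tokens, and draw the layers independently from *any* distribution on this set. No algorithm can then separate the inputs that collapse with probability at least 0.99 from those that collapse with probability at most 0.01. For tied weights the outcome is certain, and still undecidable. The proof uses partial collapse as a memory that noise in the weights does not corrupt. The result persists with multi-layer perceptrons, and a version of it holds with skip connections.

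## 1 Introduction

Attention is the operation through which the tokens of a transformer exchange information [VSP+17], and a transformer applies it many times in a row. What repeated attention does to its input is therefore a basic question. Dong, Cordonnier and Loukas [DCL21] gave an influential answer for *pure* self-attention networks (SANs), which have no skip connections or multi-layer perceptrons (MLPs). If the tokens start close enough together, the output approaches a matrix with identical rows doubly exponentially in the depth. Their experiments exhibit this *rank collapse* far beyond the reach of their bound.

How far can the bound be extended? Ideally, one would read off from the weights and the input whether collapse occurs, and by what depth. We show that neither is possible. A SAN with a fixed number of tokens and bounded activations can run an arbitrary program, and collapse exactly when the program halts.

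One might expect this to require finely tuned weights, since noise typically reduces a bounded analog system to a finite automaton [MO98]. Our network, however, keeps computing when *every weight of every layer* is perturbed by fresh noise of a fixed size, and the distribution of the noise need not be known.

We make three contributions. (1) We prove that rank collapse is undecidable, and its onset not computably bounded, for every distribution of layers on an open set of weights. (2) We give a *shared-rate argument*, which turns token uniformity into reliable counting. (3) We extend the result to MLPs and skip connections, which limits the possible answers to the lower-bound challenge of [DCL21].

**Notation.** We write $\|\cdot\|$ for the largest absolute entry of a token or token matrix, and use the induced norms for linear maps and derivatives. For $X$ with rows $x_i$, let $\operatorname{diam}(X)=\max_{i,j}\|x_i-x_j\|$. This is twice the residual $\min_x\|X-\mathbf 1x^\top\|$ of [DCL21], measured in our norm. All arithmetic is exact.

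## 2 Rank collapse is undecidable

We first separate the rate of collapse from its onset (§2.1). We then explain how noisy layers can count (§2.2), and state the main result (§2.3).

### 2.1 The onset of collapse

A layer with $H$ heads acts on $X\in\mathbb R^{n\times d}$ by

$$
\mathrm{SA}(X)=\sum_{h=1}^H P_hXW_h+\mathbf 1b^\top,\qquad
P_h=\operatorname{softmax}\frac{(XW_{Q,h}+\mathbf 1b_{Q,h}^\top)(XW_{K,h}+\mathbf 1b_{K,h}^\top)^\top}{\sqrt{d_{qk}}},
$$

where $W_h=W_{V,h}W_{O,h}^\top$ has inner dimension $d_v$. We count the biases among the weights. Let $X^L$ be the output after $L$ layers. The input *collapses* if $\operatorname{diam}(X^L)\to0$.

The cubic law of [DCL21] takes the following form in our norm.

**Lemma 2.1.** *Let $|W|$ be the sum of the absolute entries of $W$, and let $\Gamma\ge d_{qk}^{-1/2}\sum_h|W_{Q,h}W_{K,h}^\top|\,|W_h|$. Then $\operatorname{diam}(\mathrm{SA}(X))\le\Gamma\operatorname{diam}(X)^3$.*

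*Proof.* Move a head's query linearly from that of token $i$ to that of token $j$. The derivative of an output coordinate is a covariance, under the current attention distribution over $k$. Its two variables are $(x_j-x_i)^\top W_{Q,h}W_{K,h}^\top x_k/\sqrt{d_{qk}}$ and that coordinate of $x_k^\top W_h$. Bound the covariance by the product of their ranges, and sum over heads. ∎

Suppose one $\Gamma>0$ serves all layers. If $\Gamma\operatorname{diam}(X^{L_0})^2<1/4$, then

$$
\sqrt\Gamma\,\operatorname{diam}(X^{L_0+l})\le2^{-3^l}\quad\text{for all }l\ge0. \tag{1}
$$

Every collapsing input has such an $L_0$. The doubly exponential rate thus applies to every collapse, and what remains is to say whether $L_0$ exists and how large it is.

### 2.2 The shared-rate argument

All tokens see the same weights. Hence noise in the weights keeps equal tokens equal, and changes a small difference between tokens by only a small *relative* amount. We store a number $T$, called a *level*, as a pair of tokens at distance $2\cdot2^{-T}$.

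Two strokes multiply a level by about 4.

1. The distance within the pair doubles at each step, while a cluster holding the unused pairs shrinks by a factor of 4. After about $T$ steps, the pair has unit size and the cluster has size about $2^{-2T}$.
2. The roles are reversed. After about $2T$ steps, the cluster has its old size and the pair has level about $4T$.

A smooth map acts almost linearly on a tiny cluster, so the cluster also regains its shape.

With perturbed weights the factor is no longer 4, and small discrepancies between operations would eventually ruin any count. We therefore keep the state of the program *in the shape of the cluster*. While the cluster is collapsed, the layers barely sense which instruction is running or which pair is being processed. Every operation then has the same unknown factor $\rho$, and a counter $c$ can be stored as a ratio of order $\rho^c$ between two levels. Random layers add a relative error $O(T^{-1/3})$. These errors are summable, because the levels grow geometrically.

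### 2.3 Undecidability for attention networks

We draw the weights of successive layers independently from a distribution $\mu$. A point mass gives a network with tied weights.

A *two-counter machine* is a finite program acting on two nonnegative integers. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. On input $w$, the counters start at $(w,0)$. Some such machine has an undecidable halting problem [Min67].

**Theorem 2.2 (Simplified).** *Fix a two-counter machine. Take $n=11$, $d\ge592$ and sufficiently many heads. There are a nonempty open set $\mathcal U$ of weights, an integer $K$, and rational inputs*

$$X_m=X_*+2^{-m}Y$$

*such that every distribution $\mu$ on $\mathcal U$ has a number $\rho\approx4$ with the following property. If $m\approx K\rho^w$, then with probability at least $0.99$:*

- *if the machine halts on $w$, then $X_m$ collapses;*
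- *otherwise, the outputs stay bounded and have diameter at least $1/2$ at every depth.*

*For tied weights the conclusion is certain.*

The full statement is Theorem A.1, and the Appendix contains all proofs.

*Proof sketch.* Five pairs of tokens serve as registers, and an eleventh token times the strokes. We define a smooth map that runs the program, and show that it still does so under independent $C^2$-small perturbations that respect the symmetry between the register tokens. Three applications of one attention layer approximate this map, and perturbing the weights preserves the symmetry. On halting, the layer erases the one coordinate that its keys use, after which (1) takes over. ∎

**Corollary 2.3.** *The set $\mathcal U$ can be chosen so that the following hold for every distribution $\mu$ on it, computable or not.*

1. *No algorithm, given $m$, answers "yes" whenever $X_m$ collapses with probability at least $0.99$ and "no" whenever it collapses with probability at most $0.01$.*
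2. *For every computable function $b$, there is an $m$ such that, with probability at least $0.99$, the input $X_m$ collapses but keeps diameter at least $1/2$ for $b(m)$ layers.*
3. *If $\mu$ is a point mass at rational weights, the probability that a standard Gaussian input collapses is not a computable real number.*

A sufficient condition for collapse can therefore be sharpened, but every decidable one misses collapsing inputs for every tied layer in $\mathcal U$.

**Remark 1. Small weights.** Multiplying the input and output bias by $c$, while dividing each $W_{Q,h}$ and $W_{K,h}$ by $c$, multiplies every $X^L$ by $c$. The parameter $\beta$ of [DCL21] can thus be made as small as we like, at the price of larger inputs.

**Remark 2. Scope.** We do not estimate the number of heads or the size of $\mathcal U$, and we make no claim about trained networks or mean-zero initializations. The construction needs exact arithmetic, since rounding would erase the small differences that it stores. For this reason we report no experiments.

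## 3 Mechanisms that do not restore decidability

Skip connections and MLPs are the two components that [DCL21] found to work against collapse. We consider them in turn.

### 3.1 Skip connections admit no tight computable lower bound

Dong et al. ask for a tight lower bound on the residual of layers $X\mapsto X+\mathrm{SA}(X)$. A strong answer would be computed from the weights and the input, hold at every depth, and be tight up to a constant factor. No such answer exists.

**Corollary 3.1.** *For every $C>1$, there is a nonempty open set of layers with skip connections such that, for each tied network built from one of them, no algorithm maps every rational input $X$ to a rational number $b(X)$ with*

$$b(X)\le\inf_L\operatorname{diam}(X^L)\le C\,b(X).$$

This leaves room for bounds at a given finite depth, and for bounds that are tight only in the worst case.

### 3.2 MLPs inherit the obstruction

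Follow each layer by the tokenwise map $x\mapsto x+\mathrm{MLP}(x)$, with a smooth Lipschitz activation such as GELU.

**Corollary 3.2.** *Theorem 2.2, parts 1 and 2 of Corollary 2.3, and Corollary 3.1 hold for these networks, on a set that is open in the attention and MLP weights jointly.*

## 4 Related works

Work following [DCL21] has studied collapse at initialization [NAB+22, GG25], under masks and layer normalization [WAW+24], with skip connections [JSZA24, Cir26], and for doubly stochastic attention [LFG26]. Konda [Kon26] computes the leading cubic term and shows that it does not vanish in general. These papers give rates and sufficient conditions. Our result limits what any effective condition can achieve.

Turing completeness is known for recurrent networks [SS95, KS96] and for transformers [PMB19], including softmax transformers that simulate counter machines [JHZL25]. These constructions prescribe their weights, and those for transformers use a growing sequence of tokens. Storing counters in exponentially small activations, on growing time scales, goes back to Kilian and Siegelmann [KS96].

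The closest result on robustness is due to Graça and Zhong [GZ23]. They give a map of $\mathbb R^3$ whose basin of attraction remains non-computable under uniformly small perturbations, with the tape stored in unbounded coordinates. Cotler and Rezchikov [CR24] give a universal map of a disk that tolerates perturbations of its input, and conjecture that generic smooth maps cannot be universal in this way. Maass and Orponen [MO98] show that bounded systems with suitably regular noise on the state recognize only regular languages. Our orbits are bounded and tolerate fresh noise at every step. This is consistent with [CR24, MO98] because weight noise preserves the symmetry between tokens.

The two strokes are modeled on slow switching between two-cluster states of coupled oscillators [HMM93], and $\rho$ is the familiar ratio of contraction to expansion rates around a heteroclinic cycle [Tak94]. Ashwin and Borresen [AB05] used such switching for finite-state computation. Our approximation step uses the differentiation argument of [LLPS93] and a sum decomposition as in [ZKR+17].

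## 5 Conclusion

The doubly exponential law describes how every rank collapse ends, but no algorithm can predict whether it begins. This remains so when all weights are noisy, because partial collapse itself protects the computation. Several questions remain. Does the result hold with one or two heads? Does it survive when an adversary chooses each layer from $\mathcal U$? Which natural conditions on the weights make collapse decidable?

## A Deferred proofs

We reduce counter machines to two operations (§A.1), define a smooth map that performs them (§A.2), and show that it tolerates noise (§A.3). We then realize the map with attention (§A.4) and deduce the corollaries (§A.5). A technical lemma appears in §A.6.

**Theorem A.1.** *Fix a two-counter machine $\mathcal M$, a skip strength $\zeta\in\{0,1\}$, and $\varepsilon\in(0,1/2)$. Consider layers $X\mapsto\zeta X+\mathrm{SA}(X)$ with $n=11$, $d=592$, any $d_{qk},d_v\ge1$, and $H$ sufficiently large. If $\zeta=0$, any $d\ge592$ is allowed, with the same $H$.*

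*There are a nonempty open set $\mathcal U$ of weights, rational matrices $X_*,Y$, a positive integer $K$ and a rational $r>0$ such that every distribution $\mu$ on $\mathcal U$ has a number $\rho=2^\ell$, with $|\ell-2|\le0.01$, for which the following holds. Let the integers $w\ge0$ and $m$ and the input $X$ satisfy*

$$\frac59\le\frac{m}{K\rho^w}\le\frac95,\qquad\|X-X_*-2^{-m}Y\|\le r2^{-m}.$$

*Then, with probability at least $0.99$, and surely if $\mu$ is a point mass:*

*(a) If $\mathcal M$ does not halt on $w$, the sequence $X^L$ is bounded and $\operatorname{diam}(X^L)\ge1/2$ for all $L$.*

*(b) If $\mathcal M$ halts on $w$ after $k$ instructions, then $\operatorname{diam}(X^L)\ge1/2$ for $L\le k$. Moreover, $X$ collapses if $\zeta=0$, and $\inf_L\operatorname{diam}(X^L)<\varepsilon$ if $\zeta=1$.*

In §§A.1–A.3 and §A.6, constants in $O(\cdot)$ depend only on $\mathcal M$ and on the map $G$ of §A.2. The noise size $\eta>0$ is sufficiently small in terms of these constants.

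### A.1 Counters from two operations

We use five registers $A_0,A_1,A_2,C_1,C_2$, each holding a real *level*. A register is *blank* if its level lies in $[-0.1,0.1]$. A *program* has finitely many states. Each non-halting state specifies an operation, an ordered pair of distinct registers (the *operands*), and a successor for each outcome $\pm1$.

In §A.3 we obtain operations with the following properties.

- **(P1) Copy.** Suppose the first operand has level $T\ge1/\eta$ and the second is blank. Both end at level $(4+O(\eta))T$, and the outcome is $-1$. Except with conditional probability $O(1/T)$, the first ends at level $\rho T+O(T^{2/3})$. Here $\rho=4+O(\eta)$ is the same for all states and registers.
- **(P2) Compare.** Suppose the larger operand level is $T\ge1/\eta$ and the smaller is at most $0.99T$. Both end within $0.01$ of zero. The outcome is $+1$ exactly when the first was the smaller.
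- **(P3)** Either operation changes each of the other three levels by at most $0.01$.

Put $\ell=\log_2\rho$, and let $T_j$ be the level of $A_j$. We represent the counters $c_1,c_2$ by

$$\big|\log_2(T_j/T_0)-(c_j\ell-1)\big|\le0.9,\qquad j=1,2. \tag{2}$$

The logarithm is thus at most $-0.1$ when $c_j=0$, and at least $0.09$ otherwise.

Let $\mathrm{Mul}(j)$ be $\mathrm{copy}(A_j,C_1)$ followed by $\mathrm{compare}(C_1,C_2)$. It multiplies $T_j$ by about $\rho$ and leaves $C_1,C_2$ blank. We act on the first counter as follows, and on the second symmetrically.

- *Increment:* $\mathrm{Mul}(1)$.
- *Decrement:* $\mathrm{Mul}(0)$, $\mathrm{Mul}(2)$.
- *Zero test:* $\mathrm{copy}(A_0,C_1)$, $\mathrm{copy}(A_1,C_2)$, $\mathrm{compare}(C_1,C_2)$, $\mathrm{Mul}(2)$. By (2), the explicit comparison meets the hypothesis of (P2) and reveals whether $c_1=0$.

We end each instruction of $\mathcal M$ with $\mathrm{Mul}(0),\mathrm{Mul}(1),\mathrm{Mul}(2)$. An instruction then takes at most 15 operations. A blank register waits for at most one operation before it is used, so it is still blank at that time.

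Start with levels within $0.01$ of $(2K,m,K,0,0)$. For large $K$ and $m$ as in Theorem A.1, (2) holds for $(c_1,c_2)=(w,0)$ with $0.85$ in place of $0.9$. During instruction $k=0,1,\dots$, each $T_j$ is at least $3^kK/3$. That instruction therefore adds $O((3^kK)^{-1/3})$ to the error in (2), except with probability $O((3^kK)^{-1})$. Fix $K$ so large that the errors sum to at most $0.05$ and the probabilities to at most $0.01$. By induction, the program follows the entire run of $\mathcal M$ with probability at least $0.99$.

### A.2 A smooth map that performs the operations

Fix a smooth nondecreasing function $S$ with $S(u)=0$ for $u\le1/4$ and $S(u)=1$ for $u\ge1/2$. Put $\operatorname{sg}(u)=S(u)-S(-u)$.

**Coordinates.** Token 0 is the *controller*, and tokens $1,\dots,10$ are *workers*. A map is *equivariant* if it commutes with permutations of the workers.

A worker has three coordinates: a *position* $y$, a *group label* and a *name label*. The controller has six. Two describe a point in the plane whose angle, in hundredths of a turn, is the *phase* $\theta$. Our rules always output this point on the unit circle. The others are a *type* $\tau$, an *outcome* $o$, a *name label* and an *alarm* $a$. We ignore the alarm until the end of this subsection.

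An *assignment* gives two workers to each register. The register's *center* is their mean position, and its level is $-\log_2$ of half the distance between their positions. In state $q$, the two operands form groups 1 and 2, and the other six workers form group 0. The halting state is given arbitrary operands.

Choose distinct, strictly increasing triples $v_q\in\mathbb R^3$ with mean 0 and mean square 1. Choose $N\ge100$ so that the entries of each $Nv_q$ are at least 20 apart, and $\|Nv_q-Nv_{q'}\|\ge20$ for $q\ne q'$. The *rest values* of $q$ are as follows.

- Each group label is the number of the worker's group, and all name labels are 0.
- The type is $0$ for copy, $-1$ for compare, and $1$ for the halting state.
- The operands have center 0. The other three centers, in register order, form $Nv_q$.

Let $\bar y_g$ be the mean position in group $g$. The *size* $R_g$ is the standard deviation of these positions, divided by $N$ if $g=0$. The level of a group is $-\log_2R_g$.

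**The stroke rule.** There are two strokes, with *stops* $\theta_1=15$ and $\theta_2=35$. Stroke $j$ opens the groups in a set $O_j$ and shrinks the others. We take $O_1=\{1,2\}$. We take $O_2=\{0,1,2\}$ for compare, and $O_2=\{0\}$ otherwise.

Choose smooth functions $\alpha_j,\chi$ with values in $[0,1]$. The function $\alpha_j$ is 1 on $[\theta_j-4,\theta_j+10]$ and 0 outside $[\theta_j-5,\theta_j+11]$. The function $\chi$ is 1 on $[-1,1]$ and 0 outside $[-2,2]$. Set

$$
\lambda_{gj}=\begin{cases}2(1-S(R_g))+S(R_g)/R_g,&g\in O_j,\\ 1/4,&g\notin O_j,\end{cases}
\qquad\lambda_g=1+\sum_{j=1}^2\alpha_j(\theta)(\lambda_{gj}-1).
$$

Opening thus doubles a size $R\le1/4$, sends $R\in[1/4,1/2]$ into $[2R,1]$, and sends $R\ge1/2$ to 1. The rule sets the labels and the type to their rest values, and puts

$$
\begin{aligned}
y_i'&=\lambda_g\,(y_i-\bar y_g)\qquad\text{for $i$ in group $g$},\\
\theta'&=\theta+1-\sum_{j=1}^2\chi(\theta-\theta_j)\Big(1-\prod_{g\in O_j}S(R_g)\Big)(\theta+1-\theta_j),\\
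o'&=\operatorname{sg}\big(o+4\alpha_1(\theta)(S(R_1)-S(R_2))\big).
\end{aligned}
$$

It is smooth because $S$ vanishes near 0. It depends on the state and the assignment *only through the type and the division into groups*.

**The transition rule.** Fix an assignment, a non-halting state $q$ and an outcome $o=\pm1$, with successor $q'$. We choose a smooth path of centers, labels, type and outcome, parameterized by $\theta$.

For $\theta\le60$, the path has the rest values of $q$ and outcome $o$. For $\theta\ge90$, it has the rest values of $q'$ and outcome $-1$. In between it is a convex interpolation, except for the name labels. To define these, number the registers and the pairs $(q,o)$ by distinct positive integers, and take a smooth bump that is positive exactly on $(60,90)$. A worker's name label is the bump times the number of its register. The controller's is the bump times the number of $(q,o)$.

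The rule sets $\theta'=\theta+1$ and moves all these quantities to their path values at $\theta+1$. Each worker keeps its offset from the center of its register. We use this formula for $57\le\theta\le95$, the stroke rule of $q$ for $\theta\le56$, and the stroke rule of $q'$ for $\theta\ge96$. On $[56,57]$ and $[95,96]$ we use smooth convex combinations of the adjacent formulas.

**Gluing.** We attach a compact set to each rule.

- For a stroke rule: $\theta\in[0,52]$, labels and type at rest, $|o|\le1$, $|\bar y_g|\le1$ and $R_g\le2$.
- For a transition rule: $\theta\in[52,100]$, labels, type and outcome on the path, centers within 1 of the path, and workers within 2 of their centers.

In both cases the phase point lies on the unit circle.

Two rules agree near every common point of their sets. Indeed, distinct stroke sets are disjoint. A stroke set meets a transition set only at $\theta=52$ or $\theta=100$, where the labels and type force the same stroke rule. For two transition sets there are three cases.

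- If $\theta\le60$, the positions of group 0 determine $q$. Together with the labels and the outcome, they determine the assignment and the rule.
- If $60<\theta<90$, the name labels determine the rule.
- If $\theta\ge90$, the configuration determines $q'$ and the assignment. Near such a point, the rule depends on nothing else.

A partition of unity now gives a compactly supported smooth map that equals each rule near its set. Permutations of the workers permute the sets and their rules, so averaging over them makes the map equivariant without changing it near the sets. Finally, we add the output

$$a'=3S(a)+3S(\tau).$$

Call the result $G$. Fix $B$ so that $\|G\|\le B-1$ and all the compact sets lie in $\{\|X\|\le B-1\}$.

### A.3 The operations tolerate noise

Give the tokens any number of further *idle* coordinates, which $G$ ignores and sets to 0. Since we use maximum norms, no constant below depends on their number. Let $\mathcal B$ be the box with the original coordinates in $[-B,B]$ and the idle ones in $[-0.01,0.01]$. Put

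$$\mathcal D=\mathcal B\cap\{a\le1\},\qquad\mathcal D^+=\mathcal B\cap\{a\ge1\}.$$

An *$\eta$-error* is an equivariant $C^2$ map $E$ on $\mathcal D$ that is bounded by $\eta$, together with its first two derivatives. We study

$$X^{t+1}=G(X^t)+E_t(X^t),$$

where the $E_t$ are independent, identically distributed $\eta$-errors. The orbit can leave $\mathcal D$ only by entering $\mathcal D^+$.

The difference of two workers is *flat* if its position entry is nonzero and has the largest absolute value among its entries. A configuration is *ready for $q$*, under a given assignment, if:

- $\theta\in[2,4]$, and the phase point is within $\eta$ of the unit circle;
- the centers are within $0.1$ of their rest values, and the labels and type are within $\eta$ of theirs;
- $o+1$, $a$ and the idle coordinates are at most $\eta$ in absolute value;
- every register has a flat difference and level at least $-0.1$.

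**Lemma A.2.** *Start from a configuration ready for a non-halting state whose operands meet the hypothesis of (P1) or (P2), as appropriate. If the successor state is non-halting, the orbit stays in $\mathcal D$ until it is ready for that state, with the same assignment, and (P1)–(P3) hold. If the successor is the halting state, the orbit completes both strokes in $\mathcal D$ and later enters $\mathcal D^+$. The number $\rho$ depends only on the law of $E_t$. If that law is a point mass, (P1) has no exceptional event.*

*Proof.* Each $X^{t+1}$ is within $\eta$ of $G(X^t)$. The bounds below show, step by step, that $G(X^t)$ lies in the intended compact set, so the rules of §A.2 apply.

Let $D$ be the projection onto the position coordinate. Two workers in one register always satisfy

$$G(X^t)_i-G(X^t)_{i'}=\lambda D(x_i^t-x_{i'}^t)$$

with $\lambda\in[1/4,4]$. Under the stroke rule, so do two workers in one group, with $\lambda=\lambda_g$. All these differences are initially flat. By Lemma A.4 they remain flat, and their position entries are multiplied by $\lambda+O(\eta)$ at each step. In particular, under the stroke rule,

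$$R_g^{t+1}=(\lambda_g+O(\eta))R_g^t. \tag{3}$$

**Step 1: timing.** Consider stroke $j$, and suppose that the largest level in $O_j$ is $T\ge1/\eta$. The phase reaches $\theta_j+O(\eta)$ in $O(1)$ steps. It stays there while some opening group has size at most $1/4$. By (3), such a group loses $1+O(\eta)$ in level per step, and each shrinking group gains $2+O(\eta)$.

Two steps after an opening group exceeds size $1/4$, it has size $1+O(\eta)$, and it keeps that size for the rest of the stroke. When this has happened to the last opening group, the phase is at most $\theta_j+3$. It then advances by $1+O(\eta)$ per step, and the stroke ends within $O(1)$ steps.

The stroke thus lasts $(1+O(\eta))T$ steps. Opening groups end at size $1+O(\eta)$, and shrinking groups gain $(2+O(\eta))T$ in level. There are only $O(1)$ steps at which neither $\alpha_j$ equals 1, so all sizes stay below $1.1$. Applying this to both strokes gives the first estimate in (P1) and the levels in (P2). It also gives

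$$\sum_tR_0^t=O(1) \tag{4}$$

over the steps up to phase 52, since $R_0$ falls and then rises geometrically.

**Step 2: the outcome.** In a copy, $S(R_2)=1$ throughout the first stroke, so the outcome stays within $\eta$ of $-1$. In a comparison, suppose the first operand has the smaller level. By Step 1, there is a time at which $\alpha_1=1$, $R_1=1+O(\eta)$ and $R_2\le1/4$. The rule then outputs $o'=1$. It continues to do so, because $S(R_1)\ge S(R_2)$ until $\alpha_1$ vanishes. The other case is symmetric.

**Step 3: group 0 regains its shape.** By flatness, the workers of group 0 are within $O(R_0^t)$ of each other. A permutation of that group therefore moves $X^t$ by $O(R_0^t)$. By Lemma A.4(a), the matrices $M_{ii'}(X^t)$ of any two pairs in the group differ by $O(\eta R_0^t)$. By (4) and Lemma A.4(b), all position differences in the group are multiplied, up to phase 52, by $\Lambda(1+O(\eta))$ for one common $\Lambda>0$.

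Initially $|R_0-1|\le0.2/N$, and finally $R_0=1+O(\eta)$. Hence $|\Lambda-1|\le0.3/N$, and the three levels change by at most $0.005$. Relative to the group mean, the centers start within $0.2$ of $Nv_q$. The final group mean is $O(\eta)$, and $\|v_q\|\le\sqrt3$. The centers therefore end within $0.8$ of $Nv_q$, and the transition rule applies.

The transition takes $O(1)$ steps, each with $\lambda=1$, so it changes levels by $O(\eta)$. It brings the centers within $O(\eta)$ of their new rest values. If the successor is non-halting, then $\tau\le\eta$ and $|a|\le\eta$ throughout, and the orbit becomes ready. This proves (P3). If the successor is the halting state, then $\tau$ rises above $1/2$ unless the orbit has already left $\mathcal D$, and the next step gives $a>1$.

**Step 4: the shared rate.** Consider stroke $j$ of a copy. Its *core* begins at the first time $t_0$ with $|\theta-\theta_j|\le1$. It ends when the last opening group exceeds size $1/4$. Both cores last between $T/2$ and $3T$ steps, where $T$ is as in (P1). Only $O(1)$ steps of the operation lie outside them.

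Let $\Pi$ replace workers by their group average. In stroke 1 it does so in groups 0 and 1, and in stroke 2 it does so in all three groups. Throughout the core,

$$\Pi G(X^t)=Z$$

is constant. In $Z$, the phase is $\theta_j$, the labels are at rest, $\tau=a=0$ and $o=-1$. The averaged groups have position 0. In stroke 1, the workers of group 2 have positions $\pm1$, in a fixed order. *Up to a permutation of the workers, $Z$ depends only on $j$.*

Define an auxiliary orbit by $Z^{t_0}=Z$ and $Z^{t+1}=Z+E_t(Z^t)$. It stays in $\mathcal D$, and equivariance gives $\Pi Z^t=Z^t$. Therefore

$$\|X^{t+1}-Z^{t+1}\|\le\eta\|X^t-Z^t\|+\|X^{t+1}-\Pi X^{t+1}\|.$$

By flatness, the last term is at most a constant times the sum of the sizes of the averaged groups. These sizes are bounded and vary geometrically. Summing over the core gives

$$\sum_t\|X^t-Z^t\|=O(1). \tag{5}$$

Fix $g\in\{0,1\}$ and two of its workers $i,i'$. During the core, the group has a constant factor $\lambda\in\{2,1/4\}$. Start from the unit position vector, and apply the matrices $\lambda D+M_{ii'}(Z^t)$ for $t=t_0,\dots,t_0+k-1$, where $M_{ii'}$ is formed from $E_t$. Let $J_k$ be $\log_2$ of the resulting position entry. By equivariance, $J_k$ does not depend on $i,i'$. By (5) and Lemma A.4, during the core,

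$$\log_2(R_g^{t_0+k}/R_g^{t_0})=J_k+O(1). \tag{6}$$

For given $j$ and $g$, equivariance also shows that $J_k$ is the *same function* of $E_{t_0},\dots,E_{t_0+k-1}$ in every copy. Since $t_0$ is a stopping time, these errors are independent of the past and have their original joint law.

Two auxiliary orbits driven by the same errors approach each other by a factor $\eta$ per step. Lemma A.4 then has two consequences.

First, restarting the auxiliary orbit and its vector after $k$ steps changes the subsequent logarithmic growth by $O(\eta)$. Hence $|\mathbb EJ_{k+k'}-\mathbb EJ_k-\mathbb EJ_{k'}|\le1$. Fekete's lemma, applied to $\mathbb EJ_k+1$ and $1-\mathbb EJ_k$, gives a constant $u=\log_2\lambda+O(\eta)$ with $|\mathbb EJ_k-uk|\le1$.

Second, replacing one error changes $J_k$ by $O(\eta)\le1$. McDiarmid's inequality [McD89] says that a function of $k$ independent variables with this property deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/k}$. Take $x=k^{2/3}$ and sum over $k\ge T/2$. Except with probability $O(1/T)$,

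$$|J_k-uk|\le k^{2/3}+1\quad\text{for all }k\ge T/2. \tag{7}$$

For a point mass, $J_k=\mathbb EJ_k$, so (7) always holds.

Let $u_1$ and $-u_2$ be the rates of groups 1 and 0 in the first stroke. Let $u_3$ and $-u_4$ be the rates of groups 0 and 1 in the second. By (6) and (7), the following hold up to errors $O(T^{2/3})$. The first core lasts $T/u_1$ steps and brings group 0 to level $u_2T/u_1$. The second lasts $u_2T/(u_1u_3)$ steps and brings the first operand to level $\rho T$, where

$$\rho=\frac{u_2u_4}{u_1u_3}=4+O(\eta).$$

This completes (P1). ∎

### A.4 From the smooth map to attention

From now on $\eta$ and $K$ are fixed.

**A sum decomposition.** Approximate $G$ within $\eta/4$ in $C^2$ by a polynomial map $\tilde G$, on the cube of non-idle coordinates. Averaging makes $\tilde G$ equivariant.

Every symmetric polynomial in $k$ vectors is a polynomial in the sums, over those vectors, of monomials of degree at most $k$ [Wey39]. The controller's output is symmetric in all ten workers. A worker's output is symmetric in the other nine, and their monomial sums are the full sums minus its own monomials.

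Pad each worker with three idle coordinates, so that each token is a vector $\xi_i\in\mathbb R^6$. Let $f_0=1$, and let $f_i=0$ for workers. It follows that

$$\tilde G(\xi)_i=\phi\Big(f_i,\xi_i,\sum_j\psi(f_j,\xi_j)\Big)$$

for a smooth $\phi$. Here $\psi$ has 292 entries:

- $1-f$ times each of the 285 monomials of degree 1 to 10 in the three worker coordinates;
- the six entries of $f\xi$;
- a last entry $fS(a-1)$, which is used only for halting.

**An ideal layer.** A network token has coordinates $(s,z,p,x,e)$ of dimensions $1,292,292,6,1$, for a total of 592. Let $\mathcal L$ be the subspace on which all workers have the same $(s,z)$. Put

$$\sigma=s_0-\frac1{10}\sum_{i=1}^{10}s_i,\qquad\sigma_0=\frac{\varepsilon}{10B}.$$

For $\sigma>0$, define at each token

$$f=S(s/\sigma),\qquad\xi=x/\sigma,\qquad\kappa=S\Big(\frac{\sigma}{4\sigma_0}\Big)\big(1-S(z^{\rm last})\big),$$

and $h_0=1-S(e)$, $h_2=S(e-1)$, $h_1=1-h_0-h_2$. Consider the update

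$$
\begin{gathered}
s'=\kappa f,\qquad z'=\sum_jp_j,\qquad p'=h_0\,\psi(f,\xi),\\
x'=\kappa\big((1-h_2)\xi+h_2\,\phi(f,\xi,z)\big),\qquad e'=h_0+2h_1.
\end{gathered} \tag{8}
$$

Write it as $\zeta X+UX+\Phi$. The linear map $U$ writes $\sum_jp_j$ into $z$ and zero elsewhere, so $U^2=0$ and $\|U\|=11$. The remainder $\Phi$ acts on each token as a function of that token and $\sigma$.

Multiply $\Phi$ by $S(\sigma/(2\sigma_0))$, extend it by zero to $\sigma\le0$, and keep the name $\Phi$. We obtain a smooth map $I:\mathcal L\to\mathcal L$ that equals (8) for $\sigma\ge\sigma_0$. The $(s,z)$ entries of $\Phi$ depend only on $(\sigma,s,z)$.

We embed $\mathcal B$ in the network's state space as follows. Its idle coordinates are the three padding entries of each worker, together with $(s,z,p,e)$. For $0\le\omega\le1$, the map $\Xi_\omega$ multiplies each worker's deviation from the workers' mean $(s,z)$ by $\omega$, adds 1 to $s_0$, and sets $x=\sigma\xi$. It is an equivariant change of coordinates for $\omega>0$, and $\Xi_0$ maps into $\mathcal L$.

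Start in $\Xi_0(\mathcal B)$. The first application of $I$ gives $s=f$, $x=\xi$, $p=\psi$, $\|z\|\le0.11$ and $e=1$. The second keeps $s$ and $x$, and gives $z=\sum\psi$, $p=0$ and $e=2$. The third gives

$$(s,x)=\kappa_3\,(f,\tilde G(\xi)),\qquad z=p=e=0,\qquad\kappa_3=1-S(S(a-1)). \tag{9}$$

On $\mathcal D$ we have $\kappa_3=1$. There, three ideal layers apply $\tilde G$ and clear the idle coordinates.

**Approximation by heads.** Heads with zero scores compute $U$ exactly. The next lemma handles $\Phi$.

**Lemma A.3.** *Let $v$ be a list of token coordinates, and let $\Phi(\sigma,v)$ be a smooth real function that vanishes for $\sigma\le\sigma_0/2$. For any compact set and any $\delta>0$, there is a finite linear combination of heads, with scalar keys and values $s_j$ and queries affine in $v_i$, whose output at token $i$ on $\mathcal L$ is*

$$\hat\Phi(\sigma,v_i)=\Phi(\sigma,v_i)+\sigma\,\mathcal E(\sigma,v_i),$$

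*where $\mathcal E$ has $C^3$ norm at most $\delta$ on the compact set.*

*Proof.* Let $P(u)=\exp(u)/(\exp(u)+10)$ and $\bar v=(\sigma,\sigma v)$. On $\mathcal L$, the head with query $\langle b,(1,v)\rangle$ outputs $s_1+\sigma P(\langle b,\bar v\rangle)$. Subtracting the head with zero query leaves $\sigma\,(P(\langle b,\bar v\rangle)-P(0))$.

No derivative of $P$ vanishes at 0. Indeed, with $t=\exp(u)$ and $k\ge1$,

$$P^{(k)}=\frac{10\,t\,Q_k(t)}{(t+10)^{k+1}},\qquad Q_1=1,\qquad Q_{k+1}=(Q_k+tQ_k')(t+10)-(k+1)tQ_k.$$

By induction $Q_k\equiv(-t)^{k-1}\pmod{10}$, so $Q_k(1)\ne0$.

Derivatives with respect to $b$ are $C^3$ limits of difference quotients on compact sets. Taking them at $b=0$ shows that the closed span of the functions $P(\langle b,\cdot\rangle)-P(0)$ contains every nonconstant monomial. It therefore contains every smooth function that vanishes at the origin. Apply this to $(\sigma,v')\mapsto\Phi(\sigma,v'/\sigma)/\sigma$, extended by zero. ∎

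Apply the lemma to each entry of $\Phi$, with $v=(s,z)$ for the $(s,z)$ entries. Use a compact set that covers neighborhoods of the origin and of the first nine steps of all ideal orbits from $\Xi_0(\mathcal B)$. We obtain a layer $F_\delta$ of the required form. It preserves $\mathcal L$ exactly.

**Control away from $\mathcal L$.** Write $X=V+\omega V^\perp$, where $V\in\mathcal L$ and $\omega V^\perp$ lists the workers' deviations in $(s,z)$. Since $\mathcal L$ is invariant, Taylor's formula shows that, in these coordinates, $F_\delta$ converges as $\omega\to0$ to

$$(V,V^\perp)\mapsto\big(F_\delta(V),\,N_\delta(V)V^\perp\big).$$

The convergence is in $C^2$ on compact sets, and $N_\delta$ is the derivative normal to $\mathcal L$.

All workers see the same keys and values. Hence $N_\delta$ acts on each deviation by $\zeta\,\mathrm{Id}$ plus the derivative, with respect to $(s,z)$ at fixed $\sigma$, of the $(s,z)$ entries of $\hat\Phi$. As $\delta\to0$, this tends in $C^2$ to the corresponding derivative of $(\kappa f,0)$. That derivative vanishes along the first three ideal steps from $\Xi_0(\mathcal D)$, because $f=0$ near every worker.

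Thus, letting first $\omega\to0$ and then $\delta\to0$, the map $\Xi_\omega^{-1}F_\delta^3\,\Xi_\omega$ tends to $\tilde G$ in $C^2(\mathcal D)$. For small $\delta$, and then small $\omega>0$, it is within $\eta/2$ of $G$.

Layers are equivariant and depend smoothly on their weights. We can therefore choose a bounded neighborhood $\mathcal U$ of the weights of $F_\delta$ with the following property.

> **(R)** In the coordinates $\Xi_\omega$, any three layers from $\mathcal U$ compose to $G$ plus an $\eta$-error. Starting from $\Xi_\omega(\mathcal D)$, the input and all three outputs are uniformly bounded and have $\sigma\ge1/2$.

**Halting.** We show that $\delta$, $\omega$ and $\mathcal U$, chosen in this order, can also ensure the following.

> **(H)** From $\Xi_\omega(\mathcal D^+)$, every sequence of layers from $\mathcal U$ leads to collapse if $\zeta=0$, and reaches diameter below $\varepsilon$ if $\zeta=1$.

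Start an ideal orbit in $\Xi_0(\mathcal D^+)$. In (9), the configuration $\tilde G(\xi)$ has norm at most $B$ and alarm at least 2. Each further layer with $\sigma\ge\sigma_0$ divides out the common factor of $s$ and $x$. So if $\sigma\ge\sigma_0$ after layers 3, 4 and 5, then layer 6 reads $z^{\rm last}=1$ and has $\kappa=0$.

Let $\zeta=1$. If $\kappa_3\le2\sigma_0$, the diameter after layer 3 is at most $4B\sigma_0=0.4\varepsilon$. Otherwise $\kappa=1$ in layers 4 and 5, and layer 6 outputs zero. In both cases, (H) follows by uniform approximation over six layers.

Let $\zeta=0$. Now $\sigma\le\sigma_0$ forces $s'=0$. Hence $\sigma=0$ from layer 7 on, and $U^2=0$ makes layer 9 output zero. For $V\in\mathcal L$ with $\|V\|\le\sigma_0/4$, Lemma A.3 gives $\|F_\delta(V)-UV\|\le2\delta\|V\|$. For small $\delta$, it follows that

$$\|F_\delta^2(V)\|\le46\,\delta\,\|V\|\qquad\text{for }V\in\mathcal L,\ \|V\|\le\sigma_0/50.$$

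For small $\delta$, the orbits of $F_\delta$ from $\Xi_0(\mathcal D^+)$ therefore enter this ball at layer 9 and tend to zero uniformly. Fix such a $\delta$, and take a $\Gamma$ that is valid in Lemma 2.1 for all nearby weights. After some fixed number of layers, all these orbits satisfy $\Gamma\operatorname{diam}^2<1/4$. By compactness, this persists for small $\omega$ and small $\mathcal U$. Then (1) proves (H).

*Proof of Theorem A.1.* Choose a rational configuration that is ready for the initial state, with the phase point on the circle and $2<\theta<4$. Take centers within $0.01$ of rest and levels $(2K,m,K,0,0)$, and give all other coordinates their exact values. Its image under $\Xi_\omega$ has the form $X_*+2^{-m}Y$ with $X_*,Y$ rational. For sufficiently small $r$, independent of $m$, a perturbation of size $r2^{-m}$ preserves readiness and changes levels by at most $0.01$.

Group the layers in consecutive triples. By (R), these give independent, identically distributed $\eta$-errors. By Lemma A.2 and §A.1, the orbit follows $\mathcal M$ with the stated probability. While it is in $\Xi_\omega(\mathcal D)$, (R) gives boundedness and $\operatorname{diam}\ge\sigma\ge1/2$. Every instruction takes at least one step there. If $\mathcal M$ halts, the orbit enters $\Xi_\omega(\mathcal D^+)$, and (H) applies.

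Extra heads and head dimensions are filled with zeros before $\mathcal U$ is chosen. If $\zeta=0$, the same can be done with extra token coordinates, which are then idle. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 2.3.* Take $\zeta=0$. Let $\mathcal M$ first divide its input by 3. It halts on inputs $3k$ and loops on inputs $3k+1$. On input $3k+2$, it runs a machine with an undecidable halting problem on $k$.

*Part 1.* Suppose the algorithm exists. We allow it to diverge on inputs where no answer is required. Since $\rho$ may be non-computable, we use the algorithm itself to locate the inputs that we need.

For $t\in\frac1{10}\mathbb N$, *querying $t$* means running the algorithm on $m=\lceil K2^t\rceil$. If $|t-w\ell|\le0.8$, Theorem A.1 applies, so the answer says whether $\mathcal M$ halts on $w$.

We compute numbers $t_k\in\frac1{10}\mathbb N$ with $|t_k-3k\ell|\le0.51$, starting from $t_0=0$. Given $t_{k-1}$, put $t=t_{k-1}+6$, so that $|t-3k\ell|\le0.54$. Run queries in parallel until some grid point $t'\in[t,t+1.4]$ gives "yes" while $t'+0.6$ gives "no".

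The search ends, because the largest grid point not exceeding $3k\ell+0.8$ qualifies. For any qualifying $t'$, the "no" forces $t'>3k\ell+0.2$, and the "yes" forces $t'<3k\ell+1.21$. We may therefore take $t_k=t'-0.7$.

Querying $t_k+4$ now decides whether $\mathcal M$ halts on $3k+2$. This is a contradiction.

*Part 2.* Suppose $\mathcal M$ halts on $w$, and take $m=\lceil K\rho^w\rceil\le K5^w$. If the claim failed for $b$, Theorem A.1(b) would bound the running time on $w$ by $\max_{m\le K5^w}b(m)$. This would decide halting.

*Part 3.* By (1), an input collapses exactly when some iterate satisfies $\Gamma\operatorname{diam}^2<1/4$. The collapsing inputs thus form the union of a computable sequence of rational boxes. If its Gaussian measure were computable, we could list boxes until the missing measure was as small as desired. We could then approximate the fraction of the box $\|X-X_m\|\le r2^{-m}$ that collapses. For the $m$ covered by Theorem A.1, this fraction is 1 if $\mathcal M$ halts and 0 otherwise. These are the only answers on which Part 1 relied. ∎

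*Proof of Corollary 3.1.* Use the same machine, with $\zeta=1$ and a rational $\varepsilon<1/(2C)$. For the inputs covered by Theorem A.1, we have $b(X_m)<\varepsilon$ if $\mathcal M$ halts, and $b(X_m)\ge1/(2C)$ otherwise. The reduction in Part 1 applies. ∎

*Proof of Corollary 3.2.* At zero MLP weights, the layer is $F_\delta$. Nearby layers are equivariant and depend smoothly on their weights. For $\zeta=0$, they satisfy Lemma 2.1 with $\Gamma$ multiplied by a bounded Lipschitz constant. The choice of $\mathcal U$ used nothing else. ∎

### A.6 A technical lemma

**Lemma A.4.** *(a) For an $\eta$-error $E$ and workers $i\ne i'$, there are matrices $M_{ii'}(X)$ such that*

$$E(X)_i-E(X)_{i'}=M_{ii'}(X)(x_i-x_{i'})\quad\text{on }\mathcal D.$$

*They have norm and Lipschitz constant $O(\eta)$, and $M_{\pi i,\pi i'}(\pi X)=M_{ii'}(X)$ for every permutation $\pi$ of the workers.*

*(b) Let $\lambda_t\in[1/4,4]$, and let $M_t,\tilde M_t$ have norm $O(\eta)$. Starting from flat vectors, set*

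$$\Delta^{t+1}=(\lambda_tD+M_t)\Delta^t,\qquad\tilde\Delta^{t+1}=(\lambda_tD+\tilde M_t)\tilde\Delta^t.$$

*Both sequences stay flat, and their position entries are multiplied by $\lambda_t+O(\eta)$ at step $t$. For every $k$,*

$$\left|\log\frac{\Delta_y^k}{\Delta_y^0}-\log\frac{\tilde\Delta_y^k}{\tilde\Delta_y^0}\right|=O\Big(\eta+\sum_{t<k}\|M_t-\tilde M_t\|\Big).$$

*Proof.* (a) Let $X'$ be $X$ with workers $i$ and $i'$ exchanged. Equivariance gives $E(X)_{i'}=E(X')_i$, and the segment from $X'$ to $X$ lies in $\mathcal D$. Take $M_{ii'}(X)$ to be the average of $(\partial_{x_i}-\partial_{x_{i'}})E_i$ along this segment. The identity is the fundamental theorem of calculus. The other claims follow from the derivative bounds and equivariance.

(b) Write $\Delta^t=\Delta_y^t\,(1,u_t)$ with $\|u_t\|\le1$. The position entry is multiplied by

$$\gamma_t=\lambda_t+(M_t(1,u_t))_y=\lambda_t+O(\eta).$$

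The vector $u_{t+1}$ consists of the other entries of $M_t(1,u_t)/\gamma_t$. It has norm $O(\eta)$, which proves flatness.

With the same notation for the second sequence, both $\|u_{t+1}-\tilde u_{t+1}\|$ and $|\log\gamma_t-\log\tilde\gamma_t|$ are

$$O\big(\eta\|u_t-\tilde u_t\|+\|M_t-\tilde M_t\|\big).$$

For small $\eta$, summing the first bound gives $\sum_{t<k}\|u_t-\tilde u_t\|=O(1+\sum_{t<k}\|M_t-\tilde M_t\|)$. Summing the second then proves the claim. ∎
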